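# On the Critical Distance of Multi-Level Single Linkage

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-Level Single Linkage (MLSL) is a standard clustering method for finding all local minima of a black-box function. It is known to start finitely many local searches if the constant $\sigma$ in its critical distance exceeds $4$, evaluations are exact, and the boundary is avoided. We prove that the exact condition is $\sigma>2$, and we find the sharp thresholds under active constraints and under Gaussian noise, where every $\sigma$ can fail. We then modify the method so that constraints cost almost nothing and noise allows a polynomially small distance.

## 1 Introduction

Multi-Level Single Linkage [1] learns the set of local minima of a nonconvex function from random evaluations and calls to a local solver. After $n$ evaluations, it starts the solver from each sample that has no better sample within a *critical distance* $r_n$. Equivalently, it links every sample to its nearest better sample within $r_n$ and searches from the roots of the resulting trees.

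The critical distance is the resolution of the method, since a minimum can stay hidden while a better region lies within $r_n$ of it. One therefore wants $r_n$ to shrink quickly. If it shrinks too quickly, chance gaps in the sample keep producing roots, and the expensive solver is called forever. On a domain of unit volume, Rinnooy Kan and Timmer [1] proposed

$$v_d r_n^d=\sigma\,\frac{\log n}{n},\tag{1}$$

where $v_d$ is the volume of the unit ball. They proved that for $\sigma>2$ the probability of a search in a given iteration tends to zero, and that for $\sigma>4$ the total number of searches is almost surely finite. They assume exact evaluations and forbid starts in a strip along the boundary, which gives up any guarantee for constrained minima. To our knowledge, $\sigma>4$ has remained the best condition for this rule since 1987.

In this paper we determine how fast $r_n$ may shrink. In the original setting we give a necessary and sufficient integral test, which for (1) reads $\sigma>2$.

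Without the strip, the answer changes. On a box, the critical $\sigma$ is always at least $2^{d-1}/d$. It is infinite as soon as a minimum lies on the boundary, other than at a vertex. The threshold is then of order $(\log\log n/n)^{1/(d+J)}$, where $J$ counts active constraints, and we identify its constant. We also show that this loss is avoidable: drawing from a slightly larger box and clipping restores the test of the original setting.

Finally we consider noisy evaluations, as arise when the objective is a training or validation loss. Under Gaussian noise MLSL can still succeed, but its threshold is of order $(\log\log n)^{1/2}/(\log n)^{1/4}$, again with an explicit constant. Under Laplace noise no choice of $r_n$ succeeds. With Gaussian noise, comparing regression estimates in place of raw values brings the distance back to a power of $n$.

## 2 Assumptions and Supporting Results

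> **Algorithm 1: Multi-Level Single Linkage**
>
> Input: sampling law $\nu$, distances $r_n\to0$, start region $W$, local solver. Set $\widehat{\mathcal M}=\emptyset$.
>
> For $n=1,2,\dots$:
> 1. Draw $X_n\sim\nu$ and observe its value $Y_n$.
> 2. Call $X_i$, $i\le n$, a *root* if no $l\le n$ has $|X_l-X_i|\le r_n$ and $Y_l<Y_i$.
> 3. Go through the roots in $W$. If a root has not been a starting point before and is farther than $r_n$ from $\widehat{\mathcal M}$, run the solver from it and add the output to $\widehat{\mathcal M}$.

### 2.1 Setup

Let $S=[0,1]^d$, and let $\mathcal M$ be the set of local minimizers of $f$ on $S$. Unless stated otherwise, $\nu$ is uniform on $S$, $W=S$, and $Y_i=f(X_i)$. We write $N\le\infty$ for the total number of searches. Balls $B(x,r)$ are closed. The constants $c,C>0$ may change from line to line and do not depend on $n$, $r$ or $x$.

A point $p\in S$ is a *KKT point* if $\nabla f(p)\cdot(u-p)\ge0$ for all $u\in S$. Let $j=j(p)$ be the number of coordinates of $p$ equal to $0$ or $1$, and let $m=d-j$. After permuting and reflecting coordinates, the points of $S$ near $p$ are $p+(t,y)$ with $t\in\mathbb R_{\ge0}^j$ and $y\in\mathbb R^m$.

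**Assumption 1** (Nondegeneracy). *$f$ is $C^2$ on a neighborhood of $S$. At every KKT point $p$, the multipliers $\lambda_i=\partial f(p)/\partial t_i$ are positive and the Hessian $H_p$ of $f$ in the variables $y$ is nonsingular.*

These are the usual strict complementarity and second-order conditions. They imply that there are finitely many KKT points and that $\nabla f\ne0$ on $\partial S$. If $m=0$ or $H_p$ is positive definite, then $p$ is a strict local minimizer. Otherwise $p\notin\mathcal M$.

**Assumption 2** (Local Solver). *The solver is a measurable map $S\to\mathcal M$ that sends a neighborhood of each $p\in\mathcal M$ to $p$.*

### 2.2 Candidates

The solver can be removed from the analysis by counting roots that are far from every minimizer.

**Definition 1** (Candidates). *Let $D(r)=\{x\in S: \operatorname{dist}(x,\mathcal M)>r\}$. The candidate set $E_n$ consists of the roots at time $n$ that lie in $W\cap D(r_n)$.*

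Increasing $r_n$ can only shrink $E_n$. We use this monotonicity throughout.

**Lemma 1.** *Under Assumptions 1 and 2, $N<\infty$ if and only if $\bigcup_nE_n$ is finite. If the values are exact or carry i.i.d. Gaussian noise, and $\nu$ has support $S$, then every $p\in\mathcal M$ that is interior to $W$ relative to $S$ is almost surely found.*

*Proof.* Since $\widehat{\mathcal M}\subseteq\mathcal M$, every candidate is used as a start. Any other start lies within $r_n$ of some $p\in\mathcal M\setminus\widehat{\mathcal M}$. For large $n$ it returns $p$, which can happen only once for each $p$. This proves the first claim.

For the second, fix a ball around $p$ on which $p$ is the unique minimizer, and let $\hat x_n$ be a sample in it with the smallest observed value. Then $\hat x_n\to p$ in probability. With $\mathcal N(0,s^2)$ noise, this holds because the smallest noise term among the samples in any fixed set of positive mass is $-s\sqrt{2\log n}+o_P(1)$. With probability tending to one, $\hat x_n$ is thus a root in $W$, is farther than $r_n$ from $\mathcal M\setminus\{p\}$, and is mapped to $p$ by the solver. On this event $p$ has been found by time $n$. ∎

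### 2.3 Descent Bounds

We next describe the better points near a possible candidate. For a KKT point $p$, put $h(y)=f(p+(0,y))$ and

$$U_p=\{p+(t,y):|t|_1<\delta,\ |y|<\delta\}.$$

Choose $\delta$ so small that the same sets with $2\delta$ are disjoint and stay away from the constraints inactive at $p$. We also require $\partial f/\partial t_i\ge\lambda_i/2$ and $|\nabla h(y)|\ge c|y|$ on them. For $x=p+(t,y)\in U_p$, define the scaled distance $\rho(x)=|t|_1/r^2+|y|/r$. Then

$$\operatorname{Vol}\{x\in U_p:\rho(x)\le R\}\le CR^d\,r^{d+j}.\tag{2}$$

**Lemma 2** (Descent). *Under Assumption 1, there is $c>0$ such that for all small $r$, each $x\in D(r)$ is of one of two kinds.*

* *Steep: some $u\in S\cap B(x,r/2)$ has $f(u)\le f(x)-cr$.*
* *Flat at $p$: $x\in U_p$ for a KKT point $p$ that is not a vertex. Moreover, with $\rho=\rho(x)$, there is $y'$ such that*
$$p+[0,cr^2(1+\rho)]^j\times B(y',cr)$$
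*is contained in $S\cap B(x,r)$, and $f\le f(x)-cr^2(1+\rho)$ on this set.*

Since $f$ is Lipschitz, a steep point has a subset of $S\cap B(x,r)$ of volume $cr^d$ on which $f\le f(x)-cr$, after reducing $c$.

Assumptions 1 and 2 are in force for the rest of the paper. The remaining proofs are in the appendix.

## 3 Searches Away from the Boundary

This section treats the setting of [1]. Let $a_n=nv_dr_n^d$ be the expected number of samples in a ball of radius $r_n$.

**Theorem 1** (Integral test). *Let $W=[\tau,1-\tau]^d$ with $0<\tau<1/2$. Suppose that $a_n$ is eventually nondecreasing and $r_n$ is eventually nonincreasing. If*

$$\sum_n a_ne^{-a_n/2}<\infty,\tag{3}$$

*then $N<\infty$ almost surely. If the series diverges, then $N=\infty$ almost surely.*

*In particular, the schedule (1) starts finitely many searches if and only if $\sigma>2$. The schedule $a_n=2\log n+\beta\log\log n$ does so if and only if $\beta>4$.*

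**Remark 1.** Under (1), the expected number of candidates at time $n$ is about $n^{1-\sigma/2}$ away from critical points. Summing over $n$ leads to $\sigma>4$. This overcounts, because a candidate stays a root for about $n/\log n$ steps but is searched from only once.

**Remark 2.** The original algorithm draws batches of a fixed size, keeps a fixed fraction of the best samples, and excludes fixed balls around the points already found. These changes only remove candidates. Our proof of divergence uses a single ball $U$ without critical points, and times that can be rounded to multiples of the batch size. The test therefore applies to that version too, provided some such ball is admissible and lies strictly below the retained quantile of $f$.

## 4 Active Constraints

We now allow starts anywhere in $S$, so that by Lemma 1 all local minima are found. Let $\mathcal C_x$ be the cone of feasible directions at $x$.

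**Definition 2** (Descent Angle). *Let*

$$\theta(x)=\frac{\operatorname{Vol}\{v\in\mathcal C_x\cap B(0,1):\nabla f(x)\cdot v<0\}}{v_d},\qquad \sigma_*=\sup_{x\text{ not KKT}}\frac{1-j(x)/d}{\theta(x)}.$$

*Let $J$ be the largest value of $j(p)$ over the KKT points that are not vertices, with $J=0$ if there are none.*

**Theorem 2** (Classical schedule). *Under (1), almost surely $N<\infty$ if $\sigma>\sigma_*$ and $N=\infty$ if $\sigma<\sigma_*$. Moreover $\sigma_*\ge\max\{2,2^{d-1}/d\}$, and $\sigma_*=\infty$ if and only if $J\ge1$.*

For example, $\sigma=5$ fails for every $f$ satisfying Assumption 1 once $d\ge6$. When $J\ge1$, the exponent in (1) must change. The next definition gives the constant that goes with the new exponent.

**Definition 3** (Descent Volume). *For a KKT point $p$ with $1\le j<d$, let $q(y)=\frac12y^\top H_py$ and*

$$\Psi_p(y)=\frac1{j!\,\lambda_1\cdots\lambda_j}\int_{B(y,1)}\big(q(y)-q(u)\big)_+^j\,du.$$

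*Let $c_p$ be the infimum of $\Psi_p$ over $|y|\ge1$ if $p\in\mathcal M$, and over all $y$ otherwise. Let $c_*=\min\{c_p:j(p)=J\}$.*

On the indicated range $\Psi_p$ is continuous and positive, and it tends to infinity with $|y|$. Hence $0<c_*<\infty$.

**Theorem 3** (Threshold under active constraints). *Suppose that $J\ge1$. Almost surely,*

$$N<\infty\ \text{ if }\ \liminf_n\frac{nr_n^{d+J}}{\log\log n}>\frac1{c_*},\qquad N=\infty\ \text{ if }\ \limsup_n\frac{nr_n^{d+J}}{\log\log n}<\frac1{c_*}.$$

**Remark 3.** Take the convex function $f(x)=x_1+(x_2-\frac12)^2$ on the unit square. Here $J=1$ and $\Psi_p(y)=|y|-\frac13$ for $|y|\ge1$. The threshold is $(3\log\log n/(2n))^{1/3}$, while (1) is of order $(\log n/n)^{1/2}$. The reason is that near the minimizer, the better points form a sliver of width $r$ and thickness $r^2$.

## 5 Clipped Sampling

Such slivers have little volume, but they meet a face of $S$ in a large set. This suggests putting some samples on the faces.

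**Definition 4** (Clipped Sampling). *Fix $\gamma>0$. Draw a uniform point of $[-\gamma,1+\gamma]^d$ and clip each coordinate to $[0,1]$.*

This law has density $\omega=(1+2\gamma)^{-d}$ in the interior of $S$. On a face with $j$ active constraints it has density $\omega\gamma^j$ with respect to the volume of that face.

**Theorem 4** (Integral test on the whole box). *Use clipped sampling with $W=S$, and put $a_n=n\omega v_dr_n^d$. Assume the monotonicity conditions of Theorem 1. Almost surely all local minima are found, and $N<\infty$ if and only if (3) holds.*

**Remark 4.** The probability of sampling on the boundary is at most $2\gamma d$. For any $\sigma>2$, a small enough $\gamma$ thus makes (1) succeed for every $f$ satisfying Assumption 1. No strip is needed, and no lower bound on the separation between minima has to be known.

## 6 Noisy Evaluations

Suppose that $Y_i=f(X_i)+s\xi_i$, where $s>0$ and the $\xi_i$ are i.i.d. and independent of the locations. We return to uniform sampling. Assume that some KKT point is not a vertex, and define

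$$\kappa=\tfrac12\min_p|\lambda_{\min}(H_p)|,$$

where $p$ runs over such points and $\lambda_{\min}$ is the smallest signed eigenvalue.

**Theorem 5** (Threshold under noise).

*(a) Let $\xi_i$ be standard Gaussian, and put $b_n=r_n^2\sqrt{2\log n}\,/(s\log\log n)$. Almost surely all local minima are found, and*

$$N<\infty\ \text{ if }\ \liminf_n b_n>1/\kappa,\qquad N=\infty\ \text{ if }\ \limsup_n b_n<1/\kappa.$$

*(b) Suppose that the distribution function $G$ of $\xi_i$ is positive and $\log G$ is Lipschitz, as for Laplace, logistic and Student noise. Then $N=\infty$ almost surely for every schedule.*

Raw noisy values thus allow logarithmic resolution at best. Smoothing them first does much better.

**Theorem 6** (Smoothed values). *Use clipped sampling, and at time $n$ compare the values $\hat f_n(X_i)$ of an estimate $\hat f_n$. Suppose that $nr_n^d/\log n\to\infty$ and that $\sup_S|\hat f_n-f|=o(r_n^2)$ almost surely. Then almost surely all local minima are found and $N<\infty$. Under Gaussian noise, such an estimate exists whenever $r_n/(\log n/n)^{1/(d+4)}\to\infty$.*

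## 7 Related Works

**Multistart Methods.** The closest work is that of Rinnooy Kan and Timmer [1]. The comparison of the better points near a sample with a half-ball is theirs, and our upper bounds begin with it. Locatelli and Schoen [2, 3] prove finiteness results for different rules, which test only the newest sample. Locatelli [4] weakens the assumptions of [1] for a variant that admits non-monotone chains. Larson and Wild [5, 6] extend the sufficient condition of [1] to parallel derivative-free solvers. Theorems 1–3 concern the strict better-neighbor rule itself and give thresholds from both sides.

**Noisy Objectives.** Jaiswal and Larson [7] adapt MLSL to stochastic objectives through a probabilistic comparison of points, and give sufficient conditions for finitely many local runs. Theorem 5 determines what the unmodified comparison can achieve. The regression rate in Theorem 6 is classical [8].

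**Mode Seeking.** Linking to the nearest better sample also underlies Quick Shift [9] and nearest-better clustering [10]. Jiang [11] excludes spurious roots of Quick Shift by finding a nearby region that is better by a margin and applying a uniform bound on the estimate. The proof of Theorem 6 follows that argument, with Lemma 2 supplying the margin at a shrinking radius and on the boundary.

**Extremes of Random Samples.** The blocking and second-moment scheme for integral tests goes back to Erdős [12], and the form of (3) parallels the test of Robbins and Siegmund [13] for sample extremes. A competition between faces like that in Theorem 2 occurs for the largest nearest-neighbor link in a cube [14, Chapter 7]. There the empty region is a fixed fraction of a ball. Here it depends on $f$ and can degenerate, which produces Theorem 3.

## 8 Conclusion

We determined how fast the critical distance of MLSL can shrink while the number of local searches stays finite. In the classical setting, and on the whole box with clipped sampling, an integral test gives the exact answer. With uniform sampling, active constraints and noise each change the order of the threshold, and we found its leading constant in both cases. Theorems 2, 3 and 5(a) leave open the behavior exactly at the critical constant.

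## Appendix

### Supporting Proofs

Near a KKT point $p$, write $q(y)=\frac12y^\top H_py$, $g(t,y)=\lambda\cdot t+q(y)$ and $\iota_r(t,y)=p+(r^2t,ry)$. The map $\iota_r$ multiplies volume by $r^{d+j}$. By Taylor's theorem,

$$r^{-2}\big(f\circ\iota_r-f(p)\big)\to g\quad\text{uniformly on bounded sets as } r\to0.\tag{4}$$

The choice of $\delta$ also gives, near $p$,

$$f(p+(t,y))\ge h(y)+c|t|_1.\tag{5}$$

*Proof of Lemma 2.* The function $\max_{u\in S}\nabla f(x)\cdot(x-u)$ is continuous and vanishes only at KKT points. It is therefore at least $c$ outside $\bigcup_pU_p$. Moving a fraction $r/(2\sqrt d)$ of the way to the maximizing $u$ shows that such points are steep.

Now let $x=p+(t,y)\in U_p\cap D(r)$. If $|t|_1>r/4$, scaling $t$ down so that $|t|_1$ drops by $r/4$ shows that $x$ is steep. This always applies when $p$ is a vertex, since then $p\in\mathcal M$ and $|t|_1>r$.

Suppose that $|t|_1\le r/4$. We claim that some $y'$ with $|y'-y|=r/4$ satisfies

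$$h(y')\le h(y)-c(r^2+r|y|).$$

If $|y|\ge R_0r$ for a large constant $R_0$, a step along $-\nabla h(y)$ gains at least $cr|y|-Cr^2$, which suffices. Otherwise we use (4). If $p\in\mathcal M$, then $|y|\ge3r/4$, and a step toward $0$ lowers $q$ by $cr^2$. If $p\notin\mathcal M$, we step along an eigenvector of negative eigenvalue, with the sign that makes the linear term nonpositive. This also lowers $q$ by $cr^2$, and the claim follows.

By (5), $h(y')\le f(x)-c_1r^2(1+\rho)$ for some $c_1>0$. On $B(y,r)$ we have $|\nabla h|\le C(r+|y|)$. So on the set in the lemma, $f$ exceeds $h(y')$ by at most $Ccr^2(1+\rho)$, and a small enough $c$ gives the stated margin. Since $r^2(1+\rho)\le Cr$, a small enough $c$ also places the set in $S\cap B(x,r)$. ∎

Let $\mu$ be the law of an observation $Z=(X,Y)$. Say that $Z'$ *beats $Z$ within $r$* if $|X'-X|\le r$ and $Y'<Y$. Let $V(Z,r)$ be the $\mu$-mass of the observations that do so. With exact values we identify an observation with its location, and then

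$$V(x,r)=\nu(L(x,r)),\qquad L(x,r)=\{u\in S\cap B(x,r):f(u)<f(x)\}.$$

**Lemma 3** (Blocking). *Let $n'<n$, let $r_l$ be nonincreasing on $[n',n]$, and put $r=r_n$. The probability that a Borel set $A$ meets $E_l$ for some $l\in[n',n]$ is at most*

$$\operatorname{cost}(A):=n\,\mathbb E\Big[\mathbf 1\{X\in A\cap D(r)\}\,e^{-(n'-1)V(Z,r)}\Big].$$

*Proof.* If $X_i\in E_l$, then $i\le n$ and $X_i\in D(r)$. Also, none of the other samples among the first $n'$ beats it within $r$. Condition on $Z_i$ and sum over $i$. ∎

We apply the lemma to blocks $[n',n]=[n_{k-1},n_k]$. If the costs of $W$ are summable over $k$, then by Borel–Cantelli $E_n$ is eventually empty, and $N<\infty$ by Lemma 1.

**Lemma 4** (Fresh candidates). *Let $\eta>0$ and $n_k=\lceil\exp(k^{1+\eta})\rceil$. For large $k$, let $Q_k\subseteq T_k$ be sets of observations. Suppose that each observation in $Q_k$ is located in $W\cap D(r_{n_k})$ and can be beaten within $r_{n_k}$ only from $T_k$. If*

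$$n_k\mu(T_k)=O(\log k)\quad\text{and}\quad\sum_kn_k\mu(Q_k)e^{-n_k\mu(T_k)}=\infty,$$

*then $N=\infty$ almost surely.*

*Proof.* Consider the event that exactly one sample with index in $(n_{k-1},n_k]$ falls in $T_k$, and that it falls in $Q_k$. These events are independent and have probability at least $cn_k\mu(Q_k)e^{-n_k\mu(T_k)}$. Hence infinitely many occur. The probability that one of the first $n_{k-1}$ samples falls in $T_k$ is $O(e^{-k^\eta}\log k)$, which is summable. So infinitely many of the index ranges contain a candidate. ∎

### Integral Test Proofs

In this subsection $\nu$ has constant density $\omega$ in the interior of $S$, and $a_n=n\omega v_dr_n^d$. This covers both sampling laws. We use the times $n_k=\lceil e^{\sqrt k}\rceil$, for which $n_k-n_{k-1}\asymp n_k/\log n_k$. Write $\bar r_k=r_{n_k}$, $\bar a_k=a_{n_k}$ and $m_k=n_ke^{-\bar a_k/2}$.

Suppose that $a_n$ is nondecreasing and $2\log n\le a_n\le C\log n$. The sum of $a_ne^{-a_n/2}$ over $n_{k-1}<n\le n_k$ then lies between $cm_k$ and $Cm_{k-1}$. So (3) is equivalent to $\sum_km_k<\infty$. We also have

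$$(n_{k-1}-1)\,\omega v_d\bar r_k^d\ge\bar a_k-C.\tag{6}$$

If $\operatorname{dist}(x,\partial S)>r$, then $L(x,r)$ differs from a half-ball only within a slab of width $Cr^2/|\nabla f(x)|$. Hence

$$\left|\frac{V(x,r)}{\omega v_dr^d}-\frac12\right|\le\frac{Cr}{|\nabla f(x)|}.\tag{7}$$

**Lemma 5** (Interior cost). *If $2\log n\le a_n\le C\log n$, then in block $k$ the points farther than $\bar r_k$ from $\partial S$ have cost $O(m_k+n_k^{-c})$.*

*Proof.* Write $n=n_k$ and $r=\bar r_k$. By (6) and (7), the points with $|\nabla f|\ge r\log n$ have cost $O(m_k)$. The others lie within $Cr\log n$ of an interior critical point. There Lemma 2 gives $V\ge cr^d$ on $D(r)$, so their cost is at most $Cn(r\log n)^de^{-c\bar a_k}=O(n^{-c})$. ∎

*Proof of Theorem 1.* **Convergence.** If (3) holds, then $a_n\to\infty$ and the terms are eventually nonincreasing. Thus $na_ne^{-a_n/2}\to0$, and $a_n\ge2\log n$ for large $n$. Replacing $a_n$ by $\min\{a_n,3\log n\}$ preserves the hypotheses and can only enlarge $E_n$. Lemmas 3 and 5 then show that $E_n$ is eventually empty.

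**Divergence.** First replace $a_n$ by $\max\{a_n,2\log n\}$, which can only shrink $E_n$. The series still diverges. Indeed, if the new sequence equals $2\log n$ infinitely often, monotonicity makes the partial sum at each such $n$ at least $c\log n$.

Next take the minimum with $3\log n$. This preserves divergence. By the convergent case it adds only finitely many candidates. We may therefore assume that $2\log n\le a_n\le3\log n$ and $\sum_km_k=\infty$.

Fix a closed ball $U$ in the interior of $W$ on which $\nabla f\ne0$. By (7), $n_kV(x,\bar r_k)=\bar a_k/2+o(1)$ uniformly on $U$. For $n_k/4<i\le n_k/2$, let $A_{k,i}$ be the event that $X_i\in U$ and $X_i$ is a root at time $n_k$. Its probability is

$$\pi_k=(1+o(1))\,\nu(U)e^{-\bar a_k/2}.$$

Let $\Gamma$ count the events that occur with $k_0\le k\le K$. Then $\mathbb E\Gamma\to\infty$ as $K\to\infty$. We bound $\mathbb E\Gamma^2$ by considering $A_{k,i}\cap A_{l,i'}$ for $k\le l$ in four cases. The $o(1)$ terms below tend to zero as $k\to\infty$, uniformly in $l$.

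*Case 1: $i=i'$.* Then $n_l<2n_k$. The samples with index in $(n_k,n_l]$ must avoid $L(X_i,\bar r_l)$, so the probability is at most $\pi_ke^{-c(l-k)}$. These pairs contribute $O(\mathbb E\Gamma)$.

*Case 2: $i\ne i'$ and $|X_i-X_{i'}|>2\bar r_k$.* The two sets to be avoided are disjoint. If their masses are $V$ and $V'$, the conditional probability is at most $(1-V)^{n_k-2}(1-V')^{n_l-2}$. The contribution is at most $(1+o(1))\pi_k\pi_l$.

*Case 3: $i\ne i'$, $|X_i-X_{i'}|\le2\bar r_k$ and $n_l>2n_k$.* Use the first $n_k$ samples for the first event and the later samples for the second. The contribution is at most

$$C\bar r_k^d\,\pi_k\pi_l\exp\Big(\frac{\bar a_ln_k}{2n_l}\Big)\le C\,\frac{\log n_k}{n_k}\,(2n_k)^{3/4}\,\pi_k\pi_l=o(\pi_k\pi_l).$$

*Case 4: $i\ne i'$, $|X_i-X_{i'}|\le2\bar r_k$ and $n_l\le2n_k$.* Both points are present at time $n_k$, and $\bar r_l^d\ge\bar r_k^d/2$. Their values differ almost surely. Call the worse point $x$ and the better point $x'$, and let $r,r'\in\{\bar r_k,\bar r_l\}$ be the radii at which they are required to be roots.

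Since $x$ is a root, $|x'-x|>r$. So the half-space $\{u:(u-x')\cdot(x'-x)\ge0\}$ misses $B(x,r)$. Since $f(x')<f(x)$, the angle between $x'-x$ and $-\nabla f(x')$ is at most $\pi/2+o(1)$. It follows that

$$\nu\big(L(x',r')\setminus B(x,r)\big)\ge\big(\tfrac14-o(1)\big)\omega v_dr'^d\ge\big(\tfrac14-o(1)\big)\frac{\log n_k}{n_k}.$$

The first $n_k$ samples must avoid this set, in addition to the requirement that $x$ be a root. The contribution is thus at most $C\bar r_k^d\pi_kn_k^{-1/5}$. For each $(k,i)$ there are $O(n_k\log n_k)$ choices of $(l,i')$, so these pairs contribute $O(\mathbb E\Gamma)$.

Altogether $\mathbb E\Gamma^2\le(1+\epsilon)(\mathbb E\Gamma)^2+C\,\mathbb E\Gamma$, where $\epsilon\to0$ as $k_0\to\infty$. Applying Chebyshev's inequality and letting $K\to\infty$, infinitely many $A_{k,i}$ occur with probability at least $1-4\epsilon$, hence with probability one. Each index $i$ appears for only finitely many $k$, and $U\subseteq D(\bar r_k)$ for large $k$. So $\bigcup_nE_n$ is infinite. ∎

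### Active Constraint Proofs

*Proof of Theorem 2.* **The value of $\sigma_*$.** Noncritical interior points have $\theta=1/2$, and points on an edge have $\theta\le2^{1-d}$. This gives the lower bound.

If $p$ is a KKT point with $1\le j<d$, then $\theta(x)\to0$ as $x\to p$ along its face, so $\sigma_*=\infty$. Conversely, let $F$ be a relatively open face with $1\le j<d$. Keeping the cone of $F$ fixed, $\theta$ extends continuously to the closure of $F$, because $\nabla f\neq0$ there. A zero of this extension is a KKT point at which all derivatives along $F$ vanish. Since multipliers are positive, that point lies in $F$ itself. Thus $J=0$ implies $\sigma_*<\infty$.

**Finiteness.** Let $\sigma>\sigma_*$, so that $J=0$ and $\sigma>2$. Use $n_k=\lceil e^{\sqrt k}\rceil$ and write $n=n_k$, $r=r_n$. Classify $x\in D(r)$ by the number $j$ of facets within distance $r$ of it. Class $j$ has volume $O(r^j)$.

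Lemma 5 handles $j=0$. Points with $j=d$ are steep, so their cost is at most $Cnr^dn^{-c}$. For $1\le j<d$, let $x_F$ be the projection of $x$ onto the intersection of those $j$ facets. Then $x+(\mathcal C_{x_F}\cap B(0,r))\subseteq S$, and Taylor's theorem gives

$$V(x,r)\ge(\theta(x_F)-Cr)\,v_dr^d\ge\Big(\frac{1-j/d}{\sigma_*}-Cr\Big)v_dr^d.$$

By (6), this class has cost at most $Cn^{(1-j/d)(1-\sigma/\sigma_*)}\log n$. All of these costs are summable over $k$.

**Infinitude.** Let $\sigma<\sigma_*$. Choose a non-KKT point $x_0$ with $\sigma\theta(x_0)<m/d$, where $m=d-j(x_0)$, and put $e=\nabla f(x_0)/|\nabla f(x_0)|$. Let $r=r_n$. On the face of $x_0$, choose $n^{m/d-o(1)}$ points $x_i$ that are within $1/\log n$ of $x_0$ and at least $4r$ apart. For small $\epsilon>0$, set

$$Q_i=x_i+r\big(\mathcal C_{x_0}\cap B(0,\epsilon)\big),\qquad T_i=x_i+r\{v\in\mathcal C_{x_0}:|v|\le1+\epsilon,\ e\cdot v\le2\epsilon\}.$$

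For large $n$, the $T_i$ are disjoint subsets of $S$, $Q_i\subseteq D(r)$, and $L(x,r)\subseteq T_i$ for $x\in Q_i$. We have $\operatorname{Vol}(T_i)=\theta_\epsilon v_dr^d$, where $\theta_\epsilon\to\theta(x_0)$ as $\epsilon\to0$. Fix $\epsilon$ with $\sigma\theta_\epsilon<m/d$.

Consider the event that $T_i$ contains exactly one of the first $n$ samples, and that this sample lies in $Q_i$. It produces a candidate and has probability $n^{-\sigma\theta_\epsilon+o(1)}$. The expected number of these events tends to infinity. Any two of them have joint probability at most $(1-\operatorname{Vol}(T_i))^{-2}=1+o(1)$ times the product of their probabilities. By Chebyshev's inequality $|E_n|\to\infty$ in probability, so $\bigcup_nE_n$ is almost surely infinite. ∎

*Proof of Theorem 3.* Write $\ell=\log\log n$. By monotonicity it suffices to treat $nr_n^{d+J}=b\ell$, for a constant $b>0$ with $bc_*\ne1$. Integrating over $t$ shows that

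$$\Psi_p(y_0)=\operatorname{Vol}\{(t,y):|y-y_0|<1,\ g(t,y)<q(y_0)\}.\tag{8}$$

**Finiteness.** Let $bc_*>1$. Fix a small $\eta>0$ and use $n_k=\lceil(1+\eta)^k\rceil$, so that $n'-1\ge n/(1+2\eta)$ for large $k$.

By Lemma 2, steep points and points flat at some $p$ with $j(p)<J$ have $V\ge cr^{d+J-1}$. Their cost is at most $ne^{-c\ell/r}$, which is summable.

Points flat at $p$ with $j(p)=J$ have $V\ge cr^{d+J}(1+\rho)$. By (2), those with $\rho\ge R$ have cost at most

$$C\ell\sum_{i\ge R}(i+1)^de^{-c\ell i}.$$

For a large fixed integer $R$ this is $O(e^{-2\ell})$. It is summable because $e^\ell=\log n_k\asymp k$.

It remains to treat $\rho\le R$. We claim that on this part of $D(r)$, $V(x,r)\ge(c_*-\eta)r^{d+J}$ for all small $r$. Take any sequence $r\to0$ and points $x=\iota_r(t_r,y_r)$ in this region, and pass to a subsequence with $(t_r,y_r)\to(t_0,y_0)$. If $p\in\mathcal M$, then $|x-p|>r$ forces $|y_0|\ge1$. Since $q(y_0)\le g(t_0,y_0)$, (4) shows that each point of the set in (8) is eventually mapped by $\iota_r$ into $L(x,r)$. Fatou's lemma gives

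$$\liminf V(x,r)/r^{d+J}\ge\Psi_p(y_0)\ge c_*,$$

which proves the claim. The remaining cost is therefore at most $C\ell\exp\big(-b\ell(c_*-\eta)/(1+2\eta)\big)$. This is summable when $\eta$ is small.

**Infinitude.** Let $bc_*<1$, and fix $\eta>0$ with $(1+\eta)(c_*+\eta)b<1$. Choose $p$ with $j(p)=J$ and $y_*$ with $\Psi_p(y_*)<c_*+\eta$, taking $|y_*|>1$ if $p\in\mathcal M$. Define

$$Q=[0,\epsilon]^J\times B(y_*,\epsilon),\qquad T=\Big\{(t,y):|y-y_*|\le1+\epsilon,\ g(t,y)\le\max_Qg+\epsilon\Big\}.$$

Level sets of $g$ have measure zero, so (8) gives $\operatorname{Vol}(T)\le c_*+\eta$ for small $\epsilon$. We also have $\iota_rQ\subseteq D(r)$ for small $\epsilon$ and $r$.

Let $x\in\iota_rQ$ and $\iota_r(t,y)\in L(x,r)$. Then $|y-y_*|\le1+\epsilon$, and (5) shows that $t$ is bounded independently of $r$. By (4), $(t,y)\in T$ for small $r$. Lemma 4 therefore applies to $\iota_rQ\subseteq\iota_rT$ with $r=r_{n_k}$. The terms of its series are at least $ck^{-(1+\eta)(c_*+\eta)b}$, so the series diverges. ∎

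### Clipped Sampling Proofs

*Proof of Theorem 4.* All minima are found by Lemma 1. Suppose that (3) holds. As before, we may assume $2\log n\le a_n\le3\log n$. Use $n_k=\lceil e^{\sqrt k}\rceil$ and write $n=n_k$, $r=r_n$. By Lemma 5, only the points of $D(r)$ within $r$ of $\partial S$ remain to be treated.

If such a point is flat at $p$, then $p\in\partial S$. The set in Lemma 2 meets the face of $p$ in a ball of radius $cr$ and dimension at most $d-1$. So $V\ge cr^{d-1}$, and these points have the summable cost $ne^{-c(\log n)/r}$.

For the steep points, fix a small $\epsilon>0$ and choose among them an $\epsilon r$-net of size $O(r^{1-d})$. At a net point $x_0$, steepness gives $|\nabla f(x_0)|\ge c$. Put $e=\nabla f(x_0)/|\nabla f(x_0)|$ and

$$P=\{u\in\mathbb R^d:|u-x_0|\le(1-3\epsilon)r,\ e\cdot(u-x_0)\le-3\epsilon r\}.$$

Steepness also shows that $P$ meets $S$ when $\epsilon$ is small. Let $P^+$ be the set of points of $S$ within $\epsilon r$ of $P$. For $x\in S\cap B(x_0,\epsilon r)$ and $u\in P^+$, we have $|u-x|\le r$ and $e\cdot(u-x)\le-\epsilon r$. Hence $P^+\subseteq L(x,r)$ for small $r$.

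We claim that $\nu(P^+)\ge(\frac12-C_d\epsilon)\omega v_dr^d$, where $C_d$ depends only on $d$. If $P\subseteq S$, this follows from the volume of $P$. Otherwise the convex set $P$ meets $\partial S$. Then $P^+$ contains all points of $S$ within $\epsilon r$ of some boundary point. That set has clipped mass at least $c(\epsilon r)^{d-1}$, which exceeds the claimed bound for small $r$.

If a point of $B(x_0,\epsilon r)$ is a root during the block, then the first $n_{k-1}$ samples avoid $P^+$. By (6) and a union bound over the net, this happens with probability at most

$$Cr^{1-d}e^{-(1/2-C_d\epsilon)a_n}\le Cn^{-1/d+2C_d\epsilon}.$$

This is summable over $k$ for small $\epsilon$, so $E_n$ is eventually empty.

The divergence proof of Theorem 1 uses only the convergent case and the constant density of $\nu$ near $U$. It applies unchanged. ∎

### Noisy Evaluation Proofs

*Proof of Theorem 5(a).* All minima are found by Lemma 1. Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function. Put $\Lambda=\sqrt{2\log n}/s$ and $\ell=\log\log n$. By monotonicity we may take $\Lambda r_n^2=b\ell$, for a constant $b>0$ with $b\kappa\ne1$. Note that $r=r_n=n^{-o(1)}$.

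**Finiteness.** Let $b\kappa>1$, fix a small $\eta>0$, and use $n_k=2^k$. Suppose that $f\le f(x)-\Delta$ on a subset of $S\cap B(x,r)$ of volume $v\ge cr^{2d}$, where $\Delta\ge0$. An observation at $x$ with noise $\xi$ then has $V\ge v\Phi(\xi+\Delta/s)$.

Put $w_0=-(1-\eta)\sqrt{2\log n}$. At $w\le w_0$, the density of $\xi+\Delta/s$ is at most $\phi(w)e^{-(1-\eta)\Lambda\Delta}$. At $w>w_0$, we have $\Phi(w)\ge n^{-1+\eta}$ for large $n$. Since $\int\phi(w)e^{-A\Phi(w)}dw\le1/A$ for $A>0$, and $n'-1\ge n/3$, we obtain

$$n\,\mathbb E\big[e^{-(n'-1)V}\mid X=x\big]\le\frac3v\,e^{-(1-\eta)\Lambda\Delta}+ne^{-n^{\eta/2}}.\tag{9}$$

The last term is summable over the blocks. We integrate the first term over three regions.

* For steep points, take $v=cr^d$ and $\Delta=cr$. The integral is at most $Cr^{-d}e^{-c\ell/r}=O(e^{-2\ell})$.

* For points flat at $p$ with $\rho\ge R$, take $v=cr^{d+j}$ and $\Delta=cr^2(1+\rho)$. By (2), the integral is at most $C\sum_{i\ge R}(i+1)^de^{-c\ell i}$. This is $O(e^{-2\ell})$ for a large fixed integer $R$.

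* For the remaining points, write $x=\iota_r(t,y)$ with $|t|_1+|y|\le R$. If $p\in\mathcal M$, then $|y|\ge1-o(1)$, and we move $y$ toward $0$ by $1-2\epsilon$. Otherwise we move it by $1-2\epsilon$ along an eigenvector of $\lambda_{\min}(H_p)$, with the sign that makes the linear term nonpositive. In both cases the endpoint $y'$ satisfies $q(y')\le q(y)-\kappa(1-2\epsilon)^2$. For small $\epsilon$, (4) shows that the set $\iota_r([0,\epsilon]^j\times B(y',\epsilon))\subseteq B(x,r)$ allows $\Delta=(\kappa-\eta)r^2$ and $v=cr^{d+j}$. By (2), the integral is at most $Ce^{-(1-\eta)(\kappa-\eta)b\ell}$.

Since $e^\ell=k\log2$, all three bounds are summable for small $\eta$.

**Infinitude.** Let $b\kappa<1$, and fix $\eta>0$ with $(1+\eta)(\kappa+2\eta)b<1$. Let $p$ attain $\kappa$. If $p\notin\mathcal M$, put $y_*=0$. If $p\in\mathcal M$, let $y_*$ be an eigenvector of $\lambda_{\min}(H_p)$ of length $1+2\epsilon$. Define

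$$Q=\iota_r\big([0,\epsilon]^j\times B(y_*,\epsilon)\big),\qquad T=S\cap(Q+B(0,r)),\qquad f_Q=\max_Qf.$$

For small $\epsilon$ and $r$, we have $Q\subseteq D(r)$ and

$$f(u)\ge f_Q-(\kappa+\eta)r^2+c|t|_1\qquad\text{for all }u=p+(t,y)\in T.\tag{10}$$

To check this, use (4) and (5). If $p\in\mathcal M$, then $h(y)\ge f(p)$ and $f_Q\le f(p)+(\kappa+\eta)r^2$. If $p\notin\mathcal M$, then $h(y)\ge f(p)-(\kappa+\eta/2)r^2$ and $f_Q\le f(p)+\eta r^2/2$.

Choose $w$ so that $\tilde T=T\times(-\infty,f_Q+sw]$ has $\mu$-mass exactly $1/n$. Put $\tilde Q=Q\times(-\infty,f_Q+sw]$. For large $n$,

$$\operatorname{Vol}(Q)\,\Phi(w)\le\mu(\tilde Q)\le1/n\le\Phi(w+1).$$

Since $\operatorname{Vol}(Q)=n^{-o(1)}$, it follows that $w\sim-\sqrt{2\log n}$ and $\phi(w)/\Phi(w)\sim s\Lambda$. Log-concavity of $\Phi$ gives $\Phi(w+z)\le\Phi(w)e^{z\phi(w)/\Phi(w)}$ for every real $z$. Together with (10), this yields

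$$\frac1n\le\Phi(w)\,e^{(\kappa+2\eta)b\ell}\int_Te^{-c\Lambda|t|_1}\,du\le C\,\Phi(w)\,e^{(\kappa+2\eta)b\ell}\,r^m\Lambda^{-j}.$$

For large $n$ we have $r^m\Lambda^{-j}\le r^{d+j}\le C\operatorname{Vol}(Q)$. Hence $n\mu(\tilde Q)\ge c(\log n)^{-(\kappa+2\eta)b}$. Apply Lemma 4 to $\tilde Q\subseteq\tilde T$. The terms of its series are at least $ck^{-(1+\eta)(\kappa+2\eta)b}$, so the series diverges. ∎

*Proof of Theorem 5(b).* Fix a closed ball $Q\subseteq S\setminus\mathcal M$. Choose $z_n$ with $\mathbb P(Y\le z_n)=1/n$. Since $\log G$ is Lipschitz and $f$ is bounded, $G((z_n-f(x))/s)$ varies over $x\in S$ by at most a constant factor. So $Q\times(-\infty,z_n]$ has mass at least $c/n$. Lemma 4 applies to this set inside $S\times(-\infty,z_n]$. ∎

*Proof of Theorem 6.* By Lemma 2, for each $x\in D(r)$ the set $\{u\in S\cap B(x,r):f(u)\le f(x)-cr^2\}$ has clipped mass at least $cr^d$. For flat points, use the part of the set that lies on the face of $p$.

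The probability that some $X_i\in D(r_n)$ with $i\le n$ has no sample in its set is at most $ne^{-c(n-1)r_n^d}$. This is summable in $n$. Since $\sup_S|\hat f_n-f|=o(r_n^2)$, for large $n$ every such $X_i$ has a neighbor with a smaller estimated value. Thus $E_n$ is eventually empty. The proof of Lemma 1 gives $N<\infty$. It also shows that all minima are found, because uniform convergence of $\hat f_n$ implies $\hat x_n\to p$.

For the last claim, partition $S$ into cubes of side $\delta_n\asymp(\log n/n)^{1/(d+4)}$. On each cube, fit an affine function by least squares to the samples in its interior. By Bernstein's inequality, with probability $1-O(n^{-2})$ every cube has a Gram matrix, in coordinates rescaled to the unit cube, with all eigenvalues of order $n\delta_n^d$. The bias is then $O(\delta_n^2)$. A Gaussian union bound makes the stochastic error $O\big(\sqrt{\log n/(n\delta_n^d)}\big)=O(\delta_n^2)$ with probability $1-O(n^{-2})$. Borel–Cantelli gives $\sup_S|\hat f_n-f|=O(\delta_n^2)=o(r_n^2)$ almost surely. ∎
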